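# Structure Learning for Acyclic Continuous Time Bayesian Networks at Any Sampling Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous time Bayesian network (CTBN) with intensity matrix $Q$, recorded at times $0,h,2h,\dots$, reveals only the matrix $e^{hQ}$. This matrix may have many logarithms, so different networks may generate the same data. We ask how small $h$ must be for the graph to be recoverable. For acyclic networks with binary nodes there is no restriction: two such networks that share $e^{hQ}$ for a single $h>0$ are equal. No order of the nodes is given, and no genericity, faithfulness or reversibility is assumed. When the intensities lie in a fixed positive range and the numbers of parents and layers are bounded, the inverse map is Lipschitz with a constant independent of the number $d$ of nodes. In this case $O(\log d)$ noisy snapshots of one trajectory recover all arrows of a given strength, at any fixed $h$. Neither acyclicity nor binary nodes can be dropped. A directed triangle can be indistinguishable from its reversal, and one node with three states can hide an arrow of an acyclic graph.

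**Keywords and phrases: continuous time Bayesian networks, CTBN, structure learning, incomplete data, identifiability, aliasing, embedding problem, LASSO penalty.**

## 1 Introduction

### 1.1 Motivation

In a CTBN each node jumps with an intensity that depends on the current states of its parents (Nodelman et al., 2002). The law of the complete trajectory determines the graph (Nodelman et al., 2003). Shpak (2022, Remark 5.4) points out this advantage over static Bayesian networks, and proves consistency of a LASSO estimator for binary networks with complete data.

Chapter 6 of that thesis applies the estimator to noisy snapshots. It proves that the algorithm converges to stationary points of the penalized likelihood, and tests it on an acyclic binary network observed on an equally spaced grid. This raises a question that comes before any algorithm: *do such data still determine the graph, and how coarse may the grid be?*

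### 1.2 The aliasing problem

Two different intensity matrices with the same exponential $e^{hQ}$ are called *aliases*. They exist already for three states (Speakman, 1967). Recent accounts are Baake and Sumner (2020) and Casanellas et al. (2023). The uniqueness results known to us fall into three classes.

- *Short intervals.* The criteria of Cuthbert (1973) and Israel et al. (2001), see also Bladt and Sørensen (2005), need $e^{hQ}$ to have a large diagonal or determinant. For a network with $d$ nodes this forces $h=O(1/d)$. Lewis et al. (2026) learn local quantum generators with an interval independent of $d$, but it is still tied to the inverse strength of the local interactions.
- *Real spectrum.* A matrix with distinct positive eigenvalues has one real logarithm (Culver, 1966), and two reversible processes are never aliases (Jia, 2016).
- *Generic parameters.* Blevins (2017, 2025) uses the zeros of $Q$ that arise when only one component moves at a time. This is the closest earlier work. It gives identification for a given $h$ outside a null set of parameters, under a non-resonance condition on the eigenvalues.

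For a linear differential equation on an acyclic graph the problem is trivial, because a real triangular matrix has real eigenvalues. An acyclic CTBN is different. Its $2^d\times2^d$ intensity matrix is irreducible, is typically not reversible, and can have non-real eigenvalues already for a chain of three nodes (Example 5.1).

Our proof uses the commutation of a generator with its transition operator, as did Hansen and Scheinkman (1995). It also uses induction along the graph, which Schwank and Drton (2026) applied to diffusions with a *known* acyclic graph. The main new step is to find the order of the nodes from $e^{hQ}$.

### 1.3 Overview of the paper and its contributions

Section 2 fixes the notation. The results are stated in Section 3 and proved in Section 4. Section 5 contains examples, and Section 6 two extensions. The contributions are as follows:

- we prove that $Q\mapsto e^{hQ}$ is one-to-one on all acyclic binary networks, for every $h$, with a dimension-free stability bound;
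- we prove that almost every acyclic network has no alias at any $h$, even among cyclic networks;
- we deduce consistency of the LASSO estimator for incomplete data, and give an estimator that needs only $O(\log d)$ snapshots;
- we show that the graph can be lost if cycles, or nodes with three states, are allowed.

## 2 Notation and preliminaries

Let $\mathcal V$ be a set of $d$ nodes. For $x\in\{0,1\}^{\mathcal V}$ we write $x^w$ for $x$ with the coordinate $w$ flipped, $x_B$ for its restriction to $B\subseteq\mathcal V$, and $-w=\mathcal V\setminus\{w\}$. A binary CTBN, briefly a *network*, is a Markov jump process $X$ with intensity matrix
$$Qf(x)=\sum_{w\in\mathcal V}q_w(x)\,[f(x^w)-f(x)],\qquad q_w>0 .$$
For $u\ne w$, its graph contains the arrow $u\to w$ exactly when $q_w$ depends on $x_u$. The intensities are arbitrary unless we mention the log-linear model of Shpak (2022),
$$\log q_w(x)=\beta^w_{s,1-s}(1)+\sum_{u\neq w}\beta^w_{s,1-s}(u)\,x_u,\qquad s=x_w, \tag{2.1}$$
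whose first term is an intercept. The map $\beta\mapsto Q$ is one-to-one.

A *sink* is a node without children. A set $A$ is *ancestral* if it contains the parents of all its elements. In that case $X_A$ is itself a network, with intensity matrix $Q_A$. By $\mathrm{an}_Q(B)$ we denote the smallest ancestral set containing $B$. We put $P=e^{hQ}$ and
$$P(x,y_B)=\mathbb P\big(X_B(h)=y_B\mid X(0)=x\big).$$
This probability depends on $x$ only through the coordinates in $\mathrm{an}_Q(B)$. Primes mark the same objects for a second network $Q'$.

Fix integers $k,m\geq1$ and numbers $0<\Delta_0\le\Delta$. Let $\mathcal A$ be the class of acyclic networks on $\mathcal V$ in which

- every node has at most $k$ parents;
- there are at most $m$ layers, i.e. every directed path has at most $m$ nodes;
- all intensities lie in $[\Delta_0,\Delta]$.

Put $M=(2k)^m$. In an acyclic graph with at most $m$ layers and at most $2k$ parents per node, a node and its ancestors form a set of size at most $M$. We use two distances,
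$$|Q-Q'|=\max_{w,x}|q_w(x)-q'_w(x)|,\qquad \rho(Q,Q')=\max_{|B|\le M}\max_{x,y}|P(x,y_B)-P'(x,y_B)|.$$

The data are $Y_0,\dots,Y_n$. The snapshot $Y_j$ is obtained from $X(jh)$ by flipping each coordinate independently with a known probability $\zeta\in[0,1/2)$.

## 3 Main results

The first theorem answers the question of Section 1.1.

**Theorem 3.1.** *Fix an arbitrary $h>0$.*

*(a) If $Q$ and $Q'$ are acyclic networks and $e^{hQ}=e^{hQ'}$, then $Q=Q'$.*

*(b) There is a constant $K$, depending only on $k,m,h,\Delta_0,\Delta$, such that*
$$|Q-Q'|\le K\rho(Q,Q')\qquad\text{for all }Q,Q'\in\mathcal A .$$

The two graphs need not share a topological order. There is also no exceptional set, so the theorem covers equal intensities, repeated eigenvalues and resonant values of $h$.

The LASSO estimator of Shpak (2022) does not impose acyclicity, so cyclic competitors matter as well.

**Theorem 3.2.** *Let $Q$ be acyclic. Suppose that each real eigenvalue of $Q$ is algebraically simple and is not the real part of another eigenvalue. Then for every $h>0$ and every network $Q'$, cyclic or not, $e^{hQ'}=e^{hQ}$ implies $Q'=Q$. On every acyclic graph this assumption holds for almost all intensities, and also for almost all $\beta$ in (2.1) supported on that graph.*

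Here one null set serves for all $h$. Next, let $\ell_n(\theta)$ be the negative log-likelihood of $Y_0,\dots,Y_n$ in the model (2.1), with a known initial distribution.

**Corollary 3.3.** *Let $\Theta$ be a compact set containing the true parameter $\beta$. Suppose that all parameters in $\Theta$ give acyclic networks, or that the true network satisfies the assumptions of Theorem 3.2. If $\lambda_n/n\to0$, then for every fixed $h$ any*
$$\hat\beta_n\in\operatorname*{argmin}_{\theta\in\Theta}\{\ell_n(\theta)+\lambda_n\|\theta\|_1\}$$
*converges to $\beta$ almost surely.*

For large $d$ we use a minimum distance estimator. Define
$$Z_j(x_C)=\prod_{w\in C}\frac{\mathbb I(Y_{j,w}=x_w)-\zeta}{1-2\zeta},$$
and for $Q'\in\mathcal A$ put
$$\Gamma(Q')=\max\left|\frac1n\sum_{j=1}^nZ_{j-1}(x_C)\big[Z_j(y_B)-P'(x,y_B)\big]\right|. \tag{3.1}$$
The maximum is over all $x,y$, all $|B|\le M$, and all $C\supseteq\mathrm{an}_{Q'}(B)$ with $|C|\le2M^2$. Let $\hat Q\in\mathcal A$ minimize $\Gamma$ up to an error $1/n$.

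**Theorem 3.4.** *Let $Q\in\mathcal A$, $d\geq2$ and $\varepsilon\in(0,1)$. For any initial distribution, with probability at least $1-\varepsilon$,*
$$|\hat Q-Q|\le K_1\sqrt{\frac{\log(d/\varepsilon)}{n}},$$
*where $K_1$ depends only on $k,m,h,\Delta_0,\Delta,\zeta$.*

Call $\max_x|\log q_w(x^u)-\log q_w(x)|$ the *strength* of $u\to w$. In the model (2.1) it equals $\max(|\beta^w_{0,1}(u)|,|\beta^w_{1,0}(u)|)$.

**Corollary 3.5.** *Suppose in addition that all arrows of $Q$ have strength at least $b$, and that*
$$n>\Big(\frac{4K_1}{\Delta_0 b}\Big)^2\log(d/\varepsilon).$$
*Then, with probability at least $1-\varepsilon$, the arrows of $\hat Q$ of strength above $b/2$ form the true graph.*

These bounds involve neither the stationary distribution nor the spectral gap. Both appear in Theorem 5.5 of Shpak (2022), which allows cycles but needs complete data. The last result shows the limits of Theorem 3.1.

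**Proposition 3.6.** *For every $h>0$, each of the following pairs of graphs is realized by two CTBNs with positive intensities and the same matrix $e^{hQ}$:*

*(a) the empty graph and the two-cycle, on two binary nodes;*

*(b) a directed triangle and its reversal, on three binary nodes;*

*(c) two different acyclic graphs, on three binary nodes and one node with three states.*

## 4 Proofs of the main results

We write $O(\eta)$ for a number, function or matrix whose entries are at most a constant times $\eta$ in absolute value. The constant depends only on $k,m,h,\Delta_0,\Delta$. The matrices to which we apply this notation have bounded size and bounded entries, so changing such a matrix by $O(\eta)$ changes its exponential by $O(\eta)$. A function is identified with the diagonal matrix of multiplication by it.

Let $w$ be a sink, $r=x_{-w}$ and $L=Q_{-w}$. We call $a(r)=q_w(r,0)$ the *upward intensity* of $w$, and $v(r)=q_w(r,0)+q_w(r,1)$ its *total intensity*. Every function has the form $f=f_1(r)+x_wf_2(r)$, and
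$$Qf=Lf_1+af_2+x_w(L-v)f_2 .$$
Thus in the coordinates $(f_1,f_2)$
$$Q=\begin{pmatrix}L&a\\0&L-v\end{pmatrix}. \tag{4.1}$$
If $w$ is the only node, the blocks are scalars and $L=0$.

**Lemma 4.1.** *There is $p=p(h,\Delta_0,\Delta)\in(0,1)$ such that every network with intensities in $[\Delta_0,\Delta]$ satisfies $P(x,y_B)\ge p^{|B|}$. Moreover, if $L$ is an intensity matrix and $2\Delta_0\le v\le2\Delta$, then entrywise*
$$e^{-2\Delta t}e^{tL}\le e^{t(L-v)}\le e^{-2\Delta_0t}e^{tL}. \tag{4.2}$$

*Proof.* Give each node three independent Poisson clocks. Two have rate $\Delta_0$ and set the node to $0$ and to $1$, respectively. The third has rate $\Delta$ and flips the node with probability $(q_w(x)-\Delta_0)/\Delta$. This constructs the network. Let $p$ be the probability that some clock at $w$ rings in $[0,h]$ and that the last ring comes from the clock setting $w$ to $y_w$. These events are independent for different $w$, which gives the first claim. The second follows from the Feynman–Kac formula
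$$e^{t(L-v)}(r,r')=\mathbb E_r\Big[e^{-\int_0^tv(X(s))\,ds}\,\mathbb I(X(t)=r')\Big].\qquad\square$$

The next lemma is the core of the proof. It says that a node which looks like a sink in the snapshots is a sink. The analogous statement for nodes without parents is false (Example 5.1).

**Lemma 4.2.** *Let $Q$ be an acyclic network with at most $M$ nodes and intensities in $[\Delta_0,\Delta]$. Suppose that a node $u$ satisfies*
$$|P(x^u,y_{-u})-P(x,y_{-u})|\le\eta\quad\text{for all }x,y. \tag{4.3}$$
*Then $q_w(x^u)-q_w(x)=O(\eta)$ for all $w\neq u$ and all $x$.*

*Proof.* We use induction along a topological order. The nodes before $u$ do not depend on $x_u$. Let $w$ come after $u$, let $R$ be the set of nodes before $w$ other than $u$, and assume the claim for the nodes of $R$.

Delete all nodes after $w$. This multiplies the bound in (4.3) by at most $2^M$. Then substitute $x_u=0$ in the intensities of the nodes of $R$. By the induction hypothesis this changes $P$ by $O(\eta)$. So we may assume that the nodes are $R\cup\{u,w\}$, that $R$ and $R\cup\{u\}$ are ancestral, and that (4.3) holds with $O(\eta)$ in place of $\eta$.

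Put $r=x_R$ and $L=Q_R$. Let $c$ and $g$ be the upward and total intensities of $u$. Write those of $w$ as $a_0+x_ua_1$ and $v=v_0+x_uv_1$. Here $c,g,a_0,a_1,v_0,v_1$ are functions of $r$. In the coordinates
$$f=f_1+x_uf_2+x_wf_3+x_ux_wf_4,$$
two applications of (4.1) give
$$Q=\begin{pmatrix}L&c&a_0&0\\0&L-g&a_1&a_0+a_1\\0&0&L-v_0&c\\0&0&-v_1&L-g-v_0-v_1\end{pmatrix}. \tag{4.4}$$
Let $P_{ij}$ be the corresponding blocks of $P$. A function is free of $x_u$ exactly when $f_2=f_4=0$. Hence (4.3) implies
$$P_{23}=O(\eta),\qquad P_{43}=O(\eta). \tag{4.5}$$
We have to show that $v_1$ and $a_1$ are $O(\eta)$.

*Step 1: the total intensity.* We have $P_{41}=P_{42}=0$. The block $(4,3)$ of the identity $QP=PQ$ therefore gives
$$v_1P_{33}-P_{44}v_1=O(\eta). \tag{4.6}$$
The lower right corner of $P$ represents the operator $H=\exp\big(h(Q_{R\cup\{u\}}-v)\big)$. Write its ordinary entries as $H_{st}(r,r')=H((r,s),(r',t))$, where $s,t$ are states of $u$. By Lemma 4.1 they are bounded below by a positive constant. At $x_u=s$ the function $H(f_3+x_uf_4)$ equals $H_{s0}f_3+H_{s1}(f_3+f_4)$. Thus
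$$P_{33}=H_{00}+H_{01},\qquad P_{44}=H_{11}-H_{01},\qquad P_{43}=H_{10}+H_{11}-P_{33}.$$
It follows that $P_{33}-P_{44}=H_{01}+H_{10}-P_{43}$. The diagonal entries of (4.6) now read
$$v_1(r)\,[H_{01}(r,r)+H_{10}(r,r)]=O(\eta),$$
so $v_1=O(\eta)$.

*Step 2: the upward intensity.* Replace $v_1$ by $0$ in (4.4). The exponential changes by $O(\eta)$ and the matrix becomes block upper triangular. By (4.5), the block $(2,3)$ of its exponential satisfies
$$J:=\int_0^he^{t(L-g)}\,a_1\,e^{(h-t)(L-v_0)}\,dt=O(\eta). \tag{4.7}$$
Integrating the derivative of the integrand, we get
$$e^{h(L-g)}a_1-a_1e^{h(L-v_0)}=(L-g)J-J(L-v_0)=O(\eta). \tag{4.8}$$
Let $r_0$ maximize $|a_1|$. Both relations are linear in $a_1$, so we may assume $a_1(r_0)\ge0$. The entry $(r_0,r)$ of (4.8) is
$$e^{h(L-g)}(r_0,r)\,a_1(r)=a_1(r_0)\,e^{h(L-v_0)}(r_0,r)+O(\eta).$$
By Lemma 4.1, the negative part of $a_1(r)$ is therefore $O(\eta)$ for every $r$.

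On the other hand, $J(r_0,r_0)=\sum_r\kappa(r)a_1(r)$, where
$$\kappa(r)=\int_0^he^{t(L-g)}(r_0,r)\,e^{(h-t)(L-v_0)}(r,r_0)\,dt\in[0,h].$$
Trajectories without jumps give $\kappa(r_0)\ge he^{-(M+2)\Delta h}$. The sum is $O(\eta)$ by (4.7), and so are its negative terms. Hence $a_1(r_0)=O(\eta)$. $\square$

**Lemma 4.3.** *Let $Q,Q'$ be networks on the same set of at most $M$ nodes, with intensities in $[\Delta_0,\Delta]$, and let $w$ be a sink in both. If $P-P'=O(\eta)$ and $Q_{-w}-Q'_{-w}=O(\eta)$, then $q_w-q'_w=O(\eta)$.*

*Proof.* At the cost of $O(\eta)$ we may assume $Q'_{-w}=Q_{-w}=L$. Put $\alpha=a-a'$ and $\gamma=v-v'$. By (4.1),
$$D:=Q-Q'=\begin{pmatrix}0&\alpha\\0&-\gamma\end{pmatrix},\qquad P=\begin{pmatrix}E&F\\0&H\end{pmatrix},$$
where $E=e^{hL}$ and $H=e^{h(L-v)}$. Since $Q$ commutes with $P$ and $Q'$ commutes with $P'$, we have $DP-PD=O(\eta)$. This means that
$$H\gamma-\gamma H=O(\eta),\qquad \alpha H-E\alpha+F\gamma=O(\eta). \tag{4.9}$$
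The entries of $H$ are bounded below, so $\gamma(r')-\gamma(r)=O(\eta)$ for all $r,r'$. The determinants $\det H=e^{h\operatorname{tr}(L-v)}$ and $\det H'=e^{h\operatorname{tr}(L-v')}$ are bounded below and differ by $O(\eta)$. Hence $\sum_r\gamma(r)=O(\eta)$, and so $\gamma=O(\eta)$.

The diagonal of the second relation in (4.9) now gives
$$\alpha(r)\,[E(r,r)-H(r,r)]=O(\eta). \tag{4.10}$$
By Lemma 4.1 the bracket is at least $(1-e^{-2\Delta_0h})p^M$, so $\alpha=O(\eta)$. $\square$

*Proof of Theorem 3.1.* Part (a) follows from (b) with $k=m=d$ and suitable $\Delta_0,\Delta$. To prove (b), put $\eta=\rho(Q,Q')$.

We first note that if $\tilde Q\in\mathcal A$ has a graph contained in that of $Q$, then
$$\rho(\tilde Q,Q)=O(|\tilde Q-Q|). \tag{4.11}$$
Indeed, for $|B|\le M$ the set $\mathrm{an}_Q(B)$ has at most $M^2$ nodes and is ancestral in both networks.

*Step 1: a common order.* Put $W_0=\mathcal V$. Let $S_j$ be the set of sinks of $Q'_{W_{j-1}}$, and let $W_j=W_{j-1}\setminus S_j$. The sets $W_j$ are ancestral for $Q'$, and $W_m=\emptyset$.

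Define $Q^0=Q$. To obtain $Q^j$ from $Q^{j-1}$, take each $w\in W_{j-1}$ and substitute $0$ for the coordinates from $S_j\setminus\{w\}$ in its intensity. This only deletes arrows, so $Q^j\in\mathcal A$. By induction, in $Q^j$ all parents of the nodes of $W_{j-1}$ lie in $W_j$.

We claim that $|Q^j-Q|=O(\eta)$. Assume this for $j-1$, so that $\rho(Q^{j-1},Q')=O(\eta)$ by (4.11). Let $u\in S_j$ be a parent of $w\in W_{j-1}$ in $Q^{j-1}$, and put $A=\mathrm{an}_{Q^{j-1}}(\{w\})$. Then $A\subseteq W_{j-1}$ and $|A|\le M$.

The set $W_{j-1}\setminus\{u\}$ is ancestral for $Q'$. Therefore $P'(x,y_{A\setminus\{u\}})$ does not depend on $x_u$, and the network $Q^{j-1}_A$ satisfies (4.3) with the bound $2\rho(Q^{j-1},Q')$. By Lemma 4.2, flipping $x_u$ changes the intensity of $w$ by $O(\eta)$. Since $w$ has at most $k$ parents, the claim follows.

*Step 2: the intensities.* Put $\tilde Q=Q^m$. Then $|\tilde Q-Q|$ and $\rho(\tilde Q,Q')$ are $O(\eta)$. In both $\tilde Q$ and $Q'$ the parents of $S_j$ lie in $S_{j+1}\cup\dots\cup S_m$. So the union of their graphs is acyclic, with at most $m$ layers and at most $2k$ parents per node.

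We show that $\tilde q_w-q'_w=O(\eta)$ for $w\in S_j$, by induction on $j=m,\dots,1$. Let $A$ consist of $w$ and its ancestors in the union graph. It has at most $M$ nodes and is ancestral in both networks. Moreover, $w$ is a sink of both $\tilde Q_A$ and $Q'_A$, and the induction hypothesis covers $A\setminus\{w\}$. Lemma 4.3 gives the claim.

Every induction above has at most $M$ steps, so the constants do not depend on $d$. $\square$

The next proof recovers the generator from eigenfunctions, in the spirit of Crommelin and Vanden-Eijnden (2009). For an acyclic network $d$ real eigenfunctions suffice.

*Proof of Theorem 3.2.* Fix a topological order of $Q$ and a node $w$. Assume that $q_u=q'_u$ for all earlier nodes $u$. Apply (4.1) to the part of $Q$ formed by $w$ and the earlier nodes.

By the Perron–Frobenius theorem, $(L-v)\varphi=\mu\varphi$ for some real $\mu$ and some $\varphi>0$. The number $\mu$ is a simple eigenvalue of $Q$, so it is not an eigenvalue of $L$. Hence
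$$\psi=(\mu-L)^{-1}a\varphi+x_w\varphi$$
is well defined and satisfies $Q\psi=\mu\psi$.

By assumption, $e^{h\mu}$ is a simple eigenvalue of $P$. Since $Q'$ commutes with $P$, the real vector $\psi$ is an eigenvector of $Q'$. Its eigenvalue $\mu'$ is real and $e^{h\mu'}=e^{h\mu}$, so $\mu'=\mu$. As $\psi$ does not depend on the nodes after $w$,
$$0=(Q-Q')\psi(x)=[q_w(x)-q'_w(x)]\,[\psi(x^w)-\psi(x)].$$
The last bracket equals $\pm\varphi\neq0$. Thus $q_w=q_w'$, and induction gives $Q=Q'$.

For the last claim, let $\mu_i$ be the eigenvalues of $Q$ with multiplicities. The assumption holds whenever
$$\prod_{i\ne j}(\mu_i-\mu_j)\prod_{i,j,l\text{ distinct}}(2\mu_i-\mu_j-\mu_l)\neq0 .$$
This product is symmetric in the eigenvalues. It is therefore a polynomial in the entries of $Q$, and is analytic on either of the two connected parameter spaces. Both spaces contain a network of independent nodes with total intensities $3,3^2,\dots,3^d$. Its eigenvalues are $-\sum_{i\in S}3^i$ for $S\subseteq\{1,\dots,d\}$, and the product is non-zero there by uniqueness of ternary expansions. So the product vanishes only on a null set. $\square$

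*Proof of Corollary 3.3.* We use the standard compactness argument for likelihood estimators; compare Leroux (1992). The logarithms of the entries of $P_\theta$ are smooth in $\theta$. Hence, for some constant $C$,
$$|\ell_n(\theta)-\ell_n(\theta')|\le Cn\|\theta-\theta'\|_1\quad\text{on }\Theta. \tag{4.12}$$
Fix $\theta\ne\beta$ in $\Theta$. By Theorem 3.1 or 3.2 we have $P_\theta\ne P_\beta$. The noise matrix is invertible, so the stationary laws of $(Y_0,Y_1)$ differ too.

Empirical frequencies in a finite ergodic Markov chain concentrate exponentially. Comparing frequencies of pairs, we obtain $c>0$ and events $A_n$, determined by the data, with $\mathbb P_\beta(A_n^c)+\mathbb P_\theta(A_n)\le e^{-2cn}$ for large $n$. Then
$$\mathbb P_\beta\big(\ell_n(\theta)-\ell_n(\beta)<cn\big)\le\mathbb P_\beta(A_n^c)+e^{cn}\,\mathbb P_\theta(A_n),$$
which is summable. By the Borel–Cantelli lemma and (4.12), almost surely $\ell_n-\ell_n(\beta)\ge cn/2$ on a fixed neighbourhood of $\theta$ for all large $n$.

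Finitely many such neighbourhoods cover the part of $\Theta$ outside any open ball around $\beta$. The penalty is $o(n)$ uniformly on $\Theta$, so $\hat\beta_n$ eventually lies in that ball. $\square$

*Proof of Theorem 3.4.* Constants may now depend on $\zeta$. Put $t=\sqrt{\log(d/\varepsilon)/n}$, $X_j=X(jh)$ and $I_j(x_C)=\mathbb I(X_{j,C}=x_C)$. Consider the averages over $j=1,\dots,n$ of
$$Z_{j-1}(x_C)Z_j(y_B)-I_{j-1}(x_C)I_j(y_B),$$
$$I_{j-1}(x_C)\,[I_j(y_B)-P(X_{j-1},y_B)],\qquad I_j(x_C)-P(X_{j-1},x_C),$$
for $|B|\le M$ and $|C|\le2M^2$, with $B=\emptyset$ allowed. There are $d^{O(1)}$ averages, and their terms are bounded.

Given $X$, the terms of the first kind are centred, and they are independent within each parity class of $j$. The terms of the other two kinds are martingale differences. By the Azuma–Hoeffding inequality and the union bound, all the averages are $O(t)$ with probability at least $1-\varepsilon$. We work on this event.

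Let $N(x_C)=\frac1n\sum_jI_{j-1}(x_C)$. The third average, Lemma 4.1 and $1/n=O(t)$ give
$$N(x_C)\ge p^{2M^2}-O(t).$$
If $C\supseteq\mathrm{an}_Q(B)$, the first two averages show that the expression inside the absolute value in (3.1) equals
$$N(x_C)\,[P(x,y_B)-P'(x,y_B)]+O(t),$$
uniformly in $Q'$. Taking $Q'=Q$ gives $\Gamma(Q)=O(t)$, and hence $\Gamma(\hat Q)=O(t)$. Taking $Q'=\hat Q$ and $C=\mathrm{an}_Q(B)\cup\mathrm{an}_{\hat Q}(B)$ then gives $p^{2M^2}\rho(Q,\hat Q)=O(t)$. Theorem 3.1(b) finishes the proof. $\square$

*Proof of Corollary 3.5.* The strengths of any pair $u\to w$ in $\hat Q$ and in $Q$ differ by at most $2|\hat Q-Q|/\Delta_0$. On the event of Theorem 3.4 this is less than $b/2$. $\square$

## 5 Examples

The first example shows that sampling does create artefacts in acyclic binary networks. The other two prove Proposition 3.6. We use the spins $s_w=2x_w-1$.

**Example 5.1 (a node that appears to have no parents).** Consider the chain $1\to2\to3$ with
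$$q_1=5,\qquad q_2=3-2s_1s_2,\qquad q_3=3+2s_2 .$$
Apply (4.1) with $w=3$. The operator $L-v+14$ maps $1,s_1,s_2,s_1s_2$, respectively, to
$$8-4s_2,\qquad-2s_1-4s_1s_2,\qquad-4+4s_1+2s_2,\qquad4-4s_1-8s_1s_2 .$$
Its characteristic polynomial is $z^4-100z^2-256$. So $Q$ has eigenvalues $-14\pm i\omega$, where $\omega^2=\sqrt{2756}-50>0$. For $h>\pi/\omega$, the matrix $hQ$ is not the principal logarithm of $P$.

Let $\psi$ be an eigenfunction for $-14+i\omega$ with $|\psi|<7$. Its real part is not constant, because $1,\psi,\bar\psi$ are linearly independent. Add a fourth node with upward intensity $7+\operatorname{Re}\psi$ and total intensity $14$. The function $y(t)=\mathbb P_x(X_4(t)=1)$ solves
$$y'=7-14y+\operatorname{Re}\big(e^{(-14+i\omega)t}\psi(x)\big).$$
Therefore
$$y(h)=\tfrac12+e^{-14h}\Big(x_4-\tfrac12+\operatorname{Re}\Big[\psi(x)\int_0^he^{i\omega t}dt\Big]\Big).$$
At $h=2\pi/\omega$ the integral vanishes. Node $4$ has parents, but regressing it on the previous snapshot finds none. The network is nevertheless identified among acyclic networks, by Theorem 3.1.

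**Example 5.2 (feedback).** These are network versions of the rotation behind the example of Speakman (1967). Let $\alpha>\gamma>0$.

(a) Take $q_1=\alpha+\gamma s_1s_2$ and $q_2=\alpha-\gamma s_1s_2$. Then
$$Qs_1=-2\alpha s_1-2\gamma s_2,\qquad Qs_2=-2\alpha s_2+2\gamma s_1,\qquad Q(s_1s_2)=-4\alpha s_1s_2 .$$
So $\gamma$ enters $P$ only through a rotation by the angle $2\gamma h$. For $\gamma=\pi/h$ we get the same matrix $P$ as for two independent nodes.

(b) For $w\in\mathbb Z_3$ take $q^\pm_w=\alpha-\gamma s_ws_{w\mp1}$, so that each node tends to copy one neighbour. Put $\sigma=s_0s_1s_2$ and $p_w=\sigma s_w$. Then
$$Q^\pm s_w=-2\alpha s_w+2\gamma s_{w\mp1},\qquad Q^\pm p_w=-4\alpha p_w+2\gamma(p_{w\pm1}+1),$$
$$Q^\pm\sigma=-6\alpha\sigma+2\gamma(s_0+s_1+s_2).$$
The two matrices agree on the invariant space spanned by $1$, $\sum s_w$, $\sum p_w$ and $\sigma$. A complement consists of the two invariant planes $\{\sum c_ws_w\}$ and $\{\sum c_wp_w\}$ with $\sum c_w=0$.

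On each plane the cyclic shift has eigenvalues $(-1\pm i\sqrt3)/2$. Hence $e^{hQ^+}$ and $e^{hQ^-}$ act there as the same scalar times rotations by the opposite angles $\pm\sqrt3\gamma h$. They coincide for $\gamma=\pi/(\sqrt3h)$. With the intensities $1$ and $9$ used in the experiments of Shpak (2022), this happens at $h=\pi/(4\sqrt3)\approx0.45$.

**Example 5.3 (one node with three states).** Let the nodes $0,1,2$ be binary. They flip in either direction with intensities $\tau$, $a_{x_0}$ and $3-a_{x_0}$, respectively. Their intensity matrix is $L=T-(\tau+3)I$, where $T$ has zero diagonal.

Node $3$ takes values in $\mathbb Z_3$. It jumps by $\pm1$ with intensity $\alpha\pm f/\sqrt3$, where $f$ is a real function of $(x_0,x_1,x_2)$ and $\alpha$ is large.

On the functions $g(x_0,x_1,x_2)\,e^{2\pi ijx_3/3}$, the full intensity matrix acts as $L$ for $j=0$ and as $L-3\alpha\pm if$ for $j=\pm1$. Consequently, all functions $f$ satisfying
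$$e^{h(T+if)}=I \tag{5.1}$$
give the same matrix $P$. We construct one such $f$ that is free of $x_0$ and one that is not.

Conjugation by the sign $s_0s_1s_2$ turns $T+if$ into $-T+if$. So the spectrum of $T+if$ is symmetric about the imaginary axis. In particular, simple imaginary eigenvalues remain imaginary under small real perturbations of the parameters, and they depend smoothly on these parameters.

*The first function.* Take $f=c_1s_1+c_2s_2$. Flipping $x_1$ and $x_2$ together shows that the spectrum is also symmetric about the real axis. At $\tau=0$ the eigenvalues are $i(\pm\mu_r\pm\nu_r)$ for $r=0,1$, where
$$\mu_r^2=c_1^2-a_r^2,\qquad\nu_r^2=c_2^2-(3-a_r)^2 .$$
At $(a_0,a_1,c_1,c_2)=(1,2,3,4)$ the four positive frequencies are $\sqrt{12}\pm\sqrt8$ and $\sqrt{15}\pm\sqrt5$, which are distinct. Their Jacobian in $(a_0,a_1,c_1,c_2)$ is non-singular. Indeed, a null vector satisfies $3\,dc_1=da_0=2\,da_1$ and $-4\,dc_2=2\,da_0=da_1$, so it is zero.

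Fix a small $\tau>0$. The Jacobian remains non-singular, so we can move $(a_0,a_1,c_1,c_2)$ slightly to make the four frequencies distinct positive rationals. Let $N$ be a common denominator. Then (5.1) holds with $h=2\pi N$.

*The second function.* Keep this $T$, and let $\phi_0$ number the eight states by $1,\dots,8$. At $t=0$ the eigenvalues of $tT+i\phi$ are the values of $i\phi$. By the implicit function theorem, for small $t$ there is a real $\phi_t$ near $\phi_0$ for which the eigenvalues are exactly $i,2i,\dots,8i$.

Take a large integer $N'$ and put $f'=N'\phi_{1/N'}$. The matrix $T+if'$ has distinct eigenvalues in $i\mathbb Z$, so (5.1) holds again. The function $f'$ is one-to-one, and hence depends on $x_0$.

The first network has the arrows $0\to1$, $0\to2$, $1\to3$ and $2\to3$. The second also has $0\to3$. A common large $\alpha$ makes all intensities positive, and rescaling time gives any prescribed $h$.

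## 6 Extension of the results

Positivity of the intensities is used in the stability bound, but uniqueness does not need it.

**Proposition 6.1.** *Theorem 3.1(a) holds for arbitrary non-negative intensities.*

*Proof.* It suffices to prove Lemmas 4.2 and 4.3 with $\eta=0$. Let $\mathcal C$ be a communicating class of $L$. The restriction of $e^{h(L-v)}$ to $\mathcal C$ is the exponential of the restriction of $h(L-v)$, and it has positive entries. It determines $v$ on $\mathcal C$. Indeed, the difference of two candidates commutes with it, so it is constant, and the determinant shows that this constant is zero.

In Lemma 4.3 this gives $\gamma=0$. If $v(r)>0$, the bracket in (4.10) is positive. If $v(r)=0$, then $a(r)=a'(r)=0$. In both cases $\alpha(r)=0$.

In Step 1 of Lemma 4.2, the number $H_{01}(r,r)+H_{10}(r,r)$ is positive unless $g$ vanishes on the class $\mathcal C$ of $r$. In that case $P_{43}=0$ says that $e^{h(L-v_0-v_1)}$ and $e^{h(L-v_0)}$ agree on $\mathcal C$. So $v_1(r)=0$ in either case. In Step 2, (4.8) shows that $a_1$ has a constant sign on each class. For any $r_0$, the weights $\kappa$ vanish outside the class of $r_0$, and $\kappa(r_0)>0$. Thus $J=0$ forces $a_1=0$. $\square$

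Example 5.3 relies on a cycle among the states of one node. Without such cycles the intensities are again identified, at least when the order is known. This covers birth and death nodes.

**Proposition 6.2.** *Suppose that each node moves along the edges of a fixed finite tree, with positive intensities in both directions. If two such CTBNs have a common topological order and $e^{hQ}=e^{hQ'}$, then $Q=Q'$.*

*Proof.* By induction along the order, we may assume that $D=Q-Q'$ involves only jumps of the last node. Both processes have the stationary distribution $\pi>0$ of $P$, so $\pi D=0$.

A product of trees is bipartite. Let $\sigma=\pm1$ be its colouring. The matrices $-\sigma Q\sigma$ and $-\sigma Q'\sigma$ are irreducible and non-negative off the diagonal. At time $h$ they have the same exponential $\sigma P^{-1}\sigma$. Hence they share their Perron eigenvalue and their Perron eigenvector $\varphi>0$, and so $D(\sigma\varphi)=0$.

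Fix the states of all other nodes. Let $y$ be a leaf of the last tree and $y'$ its neighbour. The row $y$ of $D(\sigma\varphi)=0$ reads $D(y,y')[\varphi(y)+\varphi(y')]=0$, so $D(y,y')=0$. The column $y$ of $\pi D=0$ then gives $D(y',y)=0$. Remove the leaf and repeat. $\square$

## 7 Conclusions and discussion

Equally spaced observations determine an acyclic binary CTBN within its class, however coarse the grid. The reason is that sampling can hide all parents of a node, but cannot hide all its children. The order can therefore be recovered by removing sinks, after which the intensities are identified from the first layer onwards. Feedback, or a single node with three states, can destroy identifiability of the graph.

Three limitations remain. Our constants are not optimized, and they must grow with $h$, since $e^{hQ}$ and $e^{2hQ}$ have the same limit as $h\to\infty$. The statistical results concern global minimizers, and we do not claim that these can be computed efficiently. Finally, uniqueness holds for any number of layers, but we do not know whether a stability bound can hold uniformly in that number.
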